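# A Sharp Momentum Threshold for the Convergence of Variance-Reduced Federated Multi-Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for federated multiobjective optimization usually bound a Pareto stationarity measure, which cannot detect motion along the Pareto front. We ask whether the model trained by FSMGDA-M-VR, the momentum-based variance-reduced algorithm of Zhao, You, Dao and Peng, settles at all. Let the momentum parameter decay as $t^{-a}$ and the global learning rate as $t^{-b}$. We prove that the losses of bounded runs converge almost surely on every problem of growth order $p\in[2,\infty]$ if and only if $a+b>1$ or $a>(2p-2)/(3p-2)$. For finite $p$ the iterates then converge as well, without convexity. The exponents $(2/3,1/3)$ that give the $\mathcal O(T^{-2/3})$ rate are exactly critical. They give convergence for every finite $p$, but there are three convex objectives on $\mathbb R^3$ for which the iterates approach the Pareto set and circle along it forever.

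**Mathematics Subject Classification (MSC 2020):** 90C29, 90C15, 90C26, 62L20.

## 1. Introduction

Multiobjective optimization seeks one model that serves several conflicting losses. Its solutions typically form a continuum, each point of which represents a different trade-off. With exact gradients, multi-gradient descent [9] decreases every loss, so the losses converge whenever they are bounded below. For convex objectives the iterates also converge under mild conditions [10]. Sampling destroys this monotonicity. The stochastic method was first analyzed by Mercier et al. [14]. Its direction is biased, and it can miss the Pareto set [20] unless the bias is controlled, for example by growing batches [13].

Momentum-based variance reduction [7] controls the bias at a fixed batch size. Fernando et al. [8] obtain an $\mathcal O(T^{-2/3})$ stationarity rate in this way. Chen [4] treats exact minimum-norm aggregation, and Zhuo et al. [21] obtain the corresponding sample complexity under generalized smoothness with a related estimator. In the federated setting, Zhao et al. [19] combine the estimator of Cheng et al. [5] with the objective-wise local training of Yang et al. [18]. Their algorithm, FSMGDA-M-VR, attains the rate $\mathcal O(T^{-2/3})$, compared with $\mathcal O(T^{-1/2})$ in [1, 18].

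These rates concern a stationarity measure averaged over the run. They leave open whether the algorithm ever decides on a trade-off. *Does the model converge, and does it do so under the tuning that gives the $T^{-2/3}$ rate?*

We answer this question for momentum parameters $\beta_t\asymp t^{-a}$ and global learning rates $\gamma_t\asymp t^{-b}$, where $0<a<1$ and $a/2\le b<1$. Theorems 4.1 and 5.1 give the following classification for bounded runs.

| Class of problems | What converges | Necessary and sufficient condition |
|---|---|---|
| Strongly convex, or nondegenerate without convexity | iterates | $a+b>1$ or $a>1/2$ |
| Growth order $p<\infty$ | iterates | $a+b>1$ or $a>\frac{2p-2}{3p-2}$ |
| Convex, or arbitrary smooth | losses | $a+b>1$ |

The condition $a+b>1$ is the one suggested by the descent inequality of [19] and the Robbins–Siegmund argument [16]. It just excludes the tuning $(a,b)=(2/3,1/3)$ of [19]. To our knowledge, both convergence beyond this condition and the matching counterexamples are new. In the counterexamples the stationarity measure tends to zero, so the failure differs from the bias phenomenon of [20].

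Two ideas come from single-objective optimization. We group iterations into time windows, as Tadić [17] and Qiu et al. [15] do. We also use the fact that noise can move a process along a manifold of equilibria [6, 11, 12]. In particular, Li et al. [12] use state-dependent noise to rotate SGD along a set of minimizers. The loss is constant on that set, whereas in our examples every loss oscillates. The main technical step is a bound on the accumulated estimator error in terms of the diameter of the trajectory in a window, together with a geometric bound on that diameter.

## 2. Preliminaries

We consider $S$ objectives and $M$ clients:
$$\min_{x\in\mathbb R^d}F(x):=(f_1(x),\dots,f_S(x)),\qquad f_s=\frac1M\sum_{i=1}^Mf_{s,i},\qquad f_{s,i}(x)=\mathbb E_{\xi_i\sim\mathcal D_i}[F_s(x;\xi_i)].$$
For $\lambda$ in the probability simplex $\mathcal C$, write $f_\lambda=\sum_s\lambda_sf_s$, and set
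$$\mathcal G(x):=\min_{\lambda\in\mathcal C}\|\nabla f_\lambda(x)\|^2.$$
A point is *Pareto stationary* if $\mathcal G(x)=0$. We use the smoothness and variance assumptions of [19].

**Assumption 2.1.** Every sample loss $F_s(\cdot\,;\xi_i)$ has an $L$-Lipschitz gradient.

**Assumption 2.2.** For all $x,s,i$, the vector $\nabla F_s(x;\xi_i)$ has mean $\nabla f_{s,i}(x)$ and variance at most $\sigma^2$.

The function $\sqrt{\mathcal G}$ is $L$-Lipschitz, being a minimum of $L$-Lipschitz functions. The next definition limits how widely nearly stationary points with nearly equal losses can spread.

**Definition 2.1 (Growth order).** Let $2\le p<\infty$. The problem has *order $p$* on a closed ball $\mathcal B$ if there are $N\ge2$ and $c>0$ such that, whenever $x_1,\dots,x_N\in\mathcal B$ have pairwise distances at least $\rho>0$,
$$\rho\max_j\sqrt{\mathcal G(x_j)}+\max_{i,j}\|F(x_i)-F(x_j)\|\ge c\rho^p.\tag{2.1}$$
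Every problem has order $\infty$. We write
$$q:=\frac p{p-1},\qquad a_p:=\frac2{2+q}=\frac{2p-2}{3p-2},$$
with $q=1$ and $a_p=2/3$ for $p=\infty$.

**Lemma 2.1.** *Let $\mathcal B$ be a closed ball.*

(i) *If $f_s(x')\ge f_s(x)+\langle\nabla f_s(x),x'-x\rangle+c\|x'-x\|^p$ on $\mathcal B$ for all $s$ and some $c>0$, then the problem has order $p$.*

(ii) *Let the objectives be $C^2$. Suppose that, whenever $\nabla f_\lambda(x)=0$ with $(x,\lambda)\in\mathcal B\times\mathcal C$, the vectors $\nabla f_s(x)-\nabla f_S(x)$, $s<S$, are independent and the form $\nabla^2f_\lambda(x)$ is nondegenerate on their orthogonal complement. Then the problem has order $2$.*

(iii) *If the objectives are real analytic and $F$ is finite-to-one on the Pareto stationary points of $\mathcal B$, then the problem has some finite order.*

*Proof.* (i) Take $N=2$ and $r=\|x_1-x_2\|\ge\rho$. Averaging the hypothesis with weights attaining $\mathcal G(x_1)$ gives $cr^p\le\|F(x_2)-F(x_1)\|+r\sqrt{\mathcal G(x_1)}$. Multiply by $\rho/r\le1$.

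(ii) The map $(x,\lambda)\mapsto(\nabla f_\lambda(x),(f_s(x)-f_S(x))_{s<S})$, with $\sum_s\lambda_s=1$, has an invertible Jacobian at every such pair. By compactness, finitely many open sets on which it has a Lipschitz inverse cover all pairs in $\mathcal B\times\mathcal C$ with $\|\nabla f_\lambda(x)\|\le c_0$, for some $c_0>0$. Let $N\ge2$ exceed the number of these sets.

Either some $\sqrt{\mathcal G(x_j)}$ exceeds $c_0$, or two of the points, with their optimal weights, lie in the same set. In both cases
$$c\rho\le\max_j\sqrt{\mathcal G(x_j)}+\max_{i,j}\|F(x_i)-F(x_j)\|.$$
Multiply by $\rho$, which is at most the diameter of $\mathcal B$.

(iii) We use two facts from [2]. The numbers of connected components of the fibers of an analytic map on a compact subanalytic set are uniformly bounded. Also, if $U,V\ge0$ are continuous subanalytic functions on such a set and $U^{-1}(0)\subseteq V^{-1}(0)$, then $U\ge cV^m$ for some $c>0$ and $m\ge1$.

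By the first fact, there is $N$ such that each fiber of $F$ contains fewer than $N$ Pareto stationary points of $\mathcal B$. Apply the second fact on $\mathcal B^N$ to
$$U=\max_j\sqrt{\mathcal G(x_j)}+\max_{i,j}\|F(x_i)-F(x_j)\|,\qquad V=\min_{i\ne j}\|x_i-x_j\|.$$
Multiplying by $\rho$ gives (2.1) with $p=m+1$. ∎

Cases (ii) and (iii) allow saddle points and nonconvex Pareto fronts.

## 3. FSMGDA-M-VR with decaying parameters

For a horizon $T$, the tuning in [19] has $\beta\asymp T^{-2/3}$, $\gamma\asymp\beta^{1/2}$ and local learning rate $\eta=\mathcal O(\beta^{3/2})$. To run the method indefinitely, we use
$$\beta_t=\beta_0(t+1)^{-a},\qquad\gamma_t=\gamma_0(t+1)^{-b},\qquad0\le\eta_t\le\bar\eta\beta_t^{3/2},\tag{3.1}$$
where $0<a<1$, $a/2\le b<1$, $0<\beta_0<1$ and $0<\gamma_0\le1/L$.

**Algorithm 1.** Set $x^{-1}=x^0$, and let $g_s^{-1}$ average $B$ stochastic gradients at $x^0$ from each client. In round $t=0,1,\dots$:

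1. For each $s$, client $i$ sets $x_{s,i}^{t,0}=x^t$ and computes, for $k=0,\dots,K-1$,
$$g_{s,i}^{t,k}=\nabla F_s(x_{s,i}^{t,k};\xi_i^{t,k})+(1-\beta_t)\big(g_s^{t-1}-\nabla F_s(x^{t-1};\xi_i^{t,k})\big),\qquad x_{s,i}^{t,k+1}=x_{s,i}^{t,k}-\eta_tg_{s,i}^{t,k}.$$
2. The server forms $g_s^t=\frac1{KM}\sum_{i,k}g_{s,i}^{t,k}$ and the minimum-norm point $g^t$ of $\operatorname{conv}\{g_1^t,\dots,g_S^t\}$.
3. The server sets $x^{t+1}=x^t-\gamma_tg^t$.

The samples $\xi_i^{t,k}\sim\mathcal D_i$ are independent, and each is used for all objectives.

**Remark 3.1.** Only the dependence of the parameters on $t$ differs from [19]. The restriction $b\ge a/2$ is their stability condition $\gamma=\mathcal O(\sqrt\beta)$.

## 4. Convergence analysis

Assumptions 2.1–2.2 and (3.1) are in force throughout this section. Fix a closed ball $\mathcal B\ni x^0$. Constants $C$ may depend on the problem, the algorithm's parameters and $\mathcal B$, but not on time. Let $\mathcal F_t$ be generated by all samples up to and including round $t$. Thus $x^{t+1}$ is $\mathcal F_t$-measurable.

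Let $\tau$ be the first $t$ with $x^{t+1}\notin\mathcal B$. We analyze the stopped algorithm, in which the server uses $g^t=0$ for $t\ge\tau$. It stays in $\mathcal B$ and agrees with Algorithm 1 on $\Omega_{\mathcal B}:=\{\tau=\infty\}$.

Put $e_s^t=g_s^t-\nabla f_s(x^t)$ and $e^t=(e_s^t)_s$. The minimum-norm property gives
$$\langle g_s^t,g^t\rangle\ge\|g^t\|^2\quad\text{for all }t,\qquad\sqrt{\mathcal G(x^t)}\le\|g^t\|+\|e^t\|\quad\text{for }t<\tau.\tag{4.1}$$
With $\zeta_s(x)=\frac1{KM}\sum_{i,k}\nabla F_s(x;\xi_i^{t+1,k})-\nabla f_s(x)$, the errors satisfy
$$e^{t+1}=(1-\beta_{t+1})e^t+w^{t+1}+\ell^{t+1},\tag{4.2}$$
where
$$w_s^{t+1}=\zeta_s(x^{t+1})-(1-\beta_{t+1})\zeta_s(x^t),$$
$$\ell_s^{t+1}=\frac1{KM}\sum_{i,k}\big(\nabla F_s(x_{s,i}^{t+1,k};\xi_i^{t+1,k})-\nabla F_s(x^{t+1};\xi_i^{t+1,k})\big).$$
Note that $\mathbb E[w^{t+1}\mid\mathcal F_t]=0$.

We divide time into windows $I_n=[t_n,t_{n+1})$, with $t_0=0$ and $t_{n+1}=t_n+\lceil1/\beta_{t_n}\rceil$. Write $\bar\beta_n=\beta_{t_n}$ and $\bar\gamma_n=\gamma_{t_n}$. Since $a<1$, we have $t_{n+1}/t_n\to1$. Taking maxima over $t_n\le t\le t_{n+1}$, define
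$$P_n:=\sum_s\sum_{t\in I_n}\gamma_t\langle g_s^t,g^t\rangle,\qquad Q_n:=\sum_{j\le n}(3/4)^{n-j}\,\mathbb E[P_j],$$
$$r_n:=\max_t\|x^t-x^{t_n}\|,\qquad h_n:=\max_{s,t}\Big|\sum_{j=t_n}^{t-1}\langle e_s^j,x^{j+1}-x^j\rangle\Big|,$$
$$\epsilon_n:=\max_t\|e^t\|+\sum_{t\in I_n}\|\ell^{t+1}\|+(\bar\beta_n+\bar\gamma_nP_n)^{1/2}.$$
Here $P_n$ is the decrease predicted by the estimators, and $h_n$ measures the error in this prediction. By (4.1), $\sum_{t\in I_n}\gamma_t\|g^t\|^2\le P_n$.

**Lemma 4.1.** *We have $\mathbb E[\epsilon_n^2]\le C(\bar\beta_n+\bar\gamma_nQ_n)$.*

*Proof.* The assumptions give
$$\mathbb E[\|w^{t+1}\|^2\mid\mathcal F_t]\le C(\beta_t^2+\gamma_t^2\|g^t\|^2).\tag{4.3}$$
A local direction in round $t+1$, with sample $\xi$, has norm at most
$$L\|x_{s,i}^{t+1,k}-x^{t+1}\|+\|\nabla F_s(x^{t+1};\xi)\|+\|\nabla F_s(x^t;\xi)\|+\|g_s^t\|.$$
Since $x^t,x^{t+1}\in\mathcal B$, induction over the $K$ local steps yields
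$$\mathbb E[\|\ell^{t+1}\|^2]\le C\eta_{t+1}^2(1+\mathbb E[\|e^t\|^2])\le C\beta_t^3(1+\mathbb E[\|e^t\|^2]).\tag{4.4}$$
All these moments are finite, because $\gamma_t\|g^t\|$ is bounded.

Apply Young's inequality with parameter $\beta_{t+1}/2$ to the last term of (4.2). After enlarging $C$ to cover finitely many initial rounds, we obtain
$$\mathbb E[\|e^{t+1}\|^2]\le(1-\beta_{t+1}/2)\,\mathbb E[\|e^t\|^2]+C(\beta_t^2+\gamma_t^2\mathbb E[\|g^t\|^2]).$$
The product of the contraction factors over a window tends to $e^{-1/2}<3/4$. The ratios of consecutive $\bar\beta_n$ and of consecutive $\bar\gamma_n$ tend to one. Iterating therefore gives
$$\mathbb E[\|e^t\|^2]\le C(\bar\beta_n+\bar\gamma_nQ_n),\qquad t_n\le t\le t_{n+1}.$$
By (4.4), the same bound holds for $\mathbb E[(\sum_{I_n}\|\ell^{t+1}\|)^2]$.

Finally, let $\pi_{j,t}=\prod_{j<l\le t}(1-\beta_l)$. Within the window,
$$e^t=\pi_{t_n,t}\Big(e^{t_n}+\sum_{t_n<j\le t}\pi_{t_n,j}^{-1}(w^j+\ell^j)\Big),$$
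and the factors $\pi_{t_n,j}$ are bounded away from zero. Doob's $L^2$ inequality and (4.3) give the required bound on $\mathbb E[\max_t\|e^t\|^2]$. ∎

**Lemma 4.2.** *We have $\mathbb E[h_n]\le C\,\mathbb E[\epsilon_nr_n]$.*

*Proof.* Put $X^j=x^j-x^{t_n}$. Summation by parts and (4.2) give
$$\sum_{j=t_n}^{t-1}\langle e_s^j,X^{j+1}-X^j\rangle=\langle e_s^t,X^t\rangle+\sum_{j=t_n}^{t-1}\langle\beta_{j+1}e_s^j-\ell_s^{j+1},X^{j+1}\rangle-\sum_{j=t_n}^{t-1}\langle w_s^{j+1},X^{j+1}\rangle.$$
The first two terms are bounded in absolute value by $C\epsilon_nr_n$. The last sum is a martingale $\mathcal M$, since $X^{j+1}$ is $\mathcal F_j$-measurable. By (4.3), its predictable quadratic variation satisfies $\langle\mathcal M\rangle\le Cr_n^2\epsilon_n^2$. The Burkholder–Gundy inequality $\mathbb E[\max|\mathcal M|]\le C\,\mathbb E[\langle\mathcal M\rangle^{1/2}]$ [3] completes the proof. ∎

**Lemma 4.3.** *Every point $x$ of the polygonal path through $x^{t_n},\dots,x^{t_{n+1}}$ satisfies*
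$$\|F(x)-F(x^{t_n})\|\le C(P_n+h_n).\tag{4.5}$$
*Moreover,*
$$\sum_s\big(f_s(x^{t_{n+1}})-f_s(x^{t_n})\big)\le-\tfrac12P_n+Sh_n,\qquad r_n^2\le C\frac{\bar\gamma_n}{\bar\beta_n}P_n.\tag{4.6}$$
*If the problem has order $p<\infty$ on $\mathcal B$, then also*
$$r_n^p\le C(P_n+h_n+\epsilon_nr_n).\tag{4.7}$$

*Proof.* For $\theta\in[0,1]$, smoothness and (4.1) give
$$f_s(x^t-\theta\gamma_tg^t)-f_s(x^t)=-\theta\gamma_t\langle g_s^t,g^t\rangle+\theta\gamma_t\langle e_s^t,g^t\rangle+R,\qquad|R|\le\tfrac12\gamma_t\langle g_s^t,g^t\rangle.$$
Summing proves (4.5) and the first part of (4.6). The second part follows from Cauchy–Schwarz.

For (4.7), assume $r_n>0$ and put $\rho=r_n/(2N)$. The path has length at least $\rho$ in each shell
$$\{x:(2j-2)\rho\le\|x-x^{t_n}\|\le(2j-1)\rho\},\qquad j=1,\dots,N.$$
The sum over segments of $\|g^t\|$ times the segment's length is at most $P_n$. Hence the $j$th shell contains a point $x_j$ on a segment of positive length with $\|g^t\|\le P_n/\rho$. Such a segment has $t<\tau$, so
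$$\sqrt{\mathcal G(x_j)}\le(1+L\gamma_t)\|g^t\|+\|e^t\|\le2P_n/\rho+\epsilon_n.$$
The points $x_j$ have pairwise distances at least $\rho$. Substituting this bound and (4.5) into (2.1) proves (4.7). ∎

We can now prove the convergence theorem.

**Theorem 4.1.** *Suppose that the problem has order $p\in[2,\infty]$ on $\mathcal B$, and that*
$$a+b>1\qquad\text{or}\qquad a>a_p.\tag{4.8}$$
*Then, almost surely on $\Omega_{\mathcal B}$, the vector $F(x^t)$ converges and $\mathcal G(x^t)\to0$. If $p<\infty$, then $x^t$ also converges to a Pareto stationary point. Furthermore,*
$$\frac1T\sum_{t<T}\mathbb E[\mathcal G(x^t)\mathbf 1_{\Omega_{\mathcal B}}]=\mathcal O(T^{-a}+T^{b-1}).\tag{4.9}$$

*Proof.* Put $\nu_n=\mathbb E[\epsilon_n^2]^{1/2}$ and $R_n=\mathbb E[r_n^2]^{1/2}$. Then $R_n\le C$ and, by Lemma 4.2, $\mathbb E[h_n]\le C\nu_nR_n$. We claim that, for every $\theta>0$ and all large $n$,
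$$\nu_nR_n\le\theta Q_n+C_\theta\min\{\bar\gamma_n,\bar\beta_n^{q/2}\}.\tag{4.10}$$

Lemma 4.1 and (4.6) give
$$\nu_nR_n\le C\bar\beta_n^{1/2}R_n+C(\bar\gamma_nQ_n)^{1/2}\le C(\bar\gamma_nQ_n)^{1/2}.$$
This proves the bound with $\bar\gamma_n$.

If $p<\infty$, Jensen's inequality and (4.7) give $R_n^p\le C(Q_n+\nu_nR_n)$. Young's inequality with exponents $p$ and $q$ then yields
$$\nu_nR_n\le\tfrac\theta2Q_n+C_\theta\nu_n^q.$$
For $p=\infty$ this follows from $R_n\le C$. Since $\bar\gamma_n\le C\bar\beta_n^{1/2}$,
$$\nu_n^q\le C\bar\beta_n^{q/2}+C(\bar\beta_n^{1/2}Q_n)^{q/2}.$$
Fix $\theta'>0$. If $q=2$, the last term is at most $\theta'Q_n$ for large $n$. If $1\le q<2$, Young's inequality bounds it by
$$\theta'Q_n+C_{\theta'}\bar\beta_n^{q/(4-2q)}\le\theta'Q_n+C_{\theta'}\bar\beta_n^{q/2}.$$
Taking $\theta'$ small proves (4.10).

Condition (4.8) says precisely that $\sum_t\beta_t\min\{\gamma_t,\beta_t^{q/2}\}<\infty$. Equivalently, the minima in (4.10) are summable over $n$. Sum the first inequality of (4.6) in expectation, using $\sum_{n\le m}Q_n\le4\sum_{n\le m}\mathbb E[P_n]$. Since $F$ is bounded on $\mathcal B$, a small choice of $\theta$ gives
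$$\sum_n\big(\mathbb E[P_n]+Q_n+\mathbb E[h_n]\big)<\infty.\tag{4.11}$$
By (4.5), $F(x^t)$ converges almost surely. Also $\sum_t\gamma_t\|g^t\|^2<\infty$, so $\|x^{t+1}-x^t\|\to0$.

We next prove stationarity. If $a+b>1$, Lemma 4.1 gives
$$\sum_t\gamma_t\mathbb E[\|e^t\|^2]\le C\sum_n(\bar\gamma_n+Q_n)<\infty.$$
Otherwise $a>a_p\ge1/2$, so $\sum_n\nu_n^2<\infty$ and $e^t\to0$ almost surely. In either case, (4.1) shows that, almost surely on $\Omega_{\mathcal B}$, the set $\mathcal T_\theta=\{t:\sqrt{\mathcal G(x^t)}>\theta\}$ satisfies $\sum_{\mathcal T_\theta}\gamma_t<\infty$. By Cauchy–Schwarz, also $\sum_{\mathcal T_\theta}\gamma_t\|g^t\|<\infty$.

Since $\sum_t\gamma_t=\infty$, infinitely many times lie outside $\mathcal T_\theta$. The distance traveled since the last such time tends to zero. The Lipschitz property gives $\limsup\sqrt{\mathcal G(x^t)}\le\theta$ for every $\theta>0$.

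The cluster set of $(x^t)$ is connected, because the steps tend to zero. It consists of Pareto stationary points with a common value of $F$. If $p<\infty$, it has fewer than $N$ points by (2.1), so it is a single point.

Finally, $[0,T)$ meets $\mathcal O(T\beta_T)$ windows. Lemma 4.1, (4.11) and $\bar\gamma_n/\bar\beta_n\le C/\bar\gamma_n$ give
$$\sum_{t<T}\mathbb E[\|g^t\|^2+\|e^t\|^2]\le C(T\beta_T+\gamma_T^{-1}).$$
Together with (4.1), this proves (4.9). ∎

**Corollary 4.1.** *Let $(a,b)=(2/3,1/3)$, and suppose that one of the conditions of Lemma 2.1 holds on every ball. Then almost every bounded run converges to a Pareto stationary point, and the rate in (4.9) is $\mathcal O(T^{-2/3})$.*

*Proof.* We have $a_p<2/3$ for every finite $p$. Apply Theorem 4.1 to a sequence of balls exhausting $\mathbb R^d$. ∎

## 5. Sharpness of the threshold

We now show that (4.8) cannot be weakened, even with one client and one local step.

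**Theorem 5.1.** *Let $p\in[2,\infty]$ and $\delta\in(0,1)$, and fix a schedule (3.1) with $a+b\le1$ and $a\le a_p$. There is a problem with $S=d=3$ and $M=K=1$ with the following properties.*

(i) *Assumptions 2.1–2.2 hold, with bounded noise and $\gamma_0L\le1$.*

(ii) *The objectives are convex and coercive, and have order $p$ on every ball. For $p=2$ they are strongly convex quadratics.*

(iii) *With probability at least $1-\delta$, the iterates are bounded and $\mathcal G(x^t)\to0$, but none of the sequences $f_s(x^t)$ converges.*

### 5.1. Construction

Scaling all losses has the same effect as scaling $\gamma_0$. We may therefore assume $\gamma_0\le1/2$ and construct a problem with $L\le2$.

Write $x=(u,y)\in\mathbb R^2\times\mathbb R$. Let $u_1,u_2,u_3$ be the vertices of a triangle containing the disk $\|u\|\le4$. For $p<\infty$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(y)=\min\{1,|y|^{p-2}\}$. For $p=\infty$, let $\phi(y)=\frac12(|y|-1)_+^2$.

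Let $J$ be rotation by $\pi/2$. Choose smooth compactly supported $v$ and $\psi$ with
$$v(u)=Ju+(1-\|u\|^2)u\quad(\|u\|\le3),\qquad\psi(y)=y\quad(|y|\le3).$$
Let $\xi$ be uniform on $\{-\kappa,\kappa\}$, and set
$$f_s(x)=\tfrac12\|u-u_s\|^2+\phi(y),\qquad F_s(x;\xi)=f_s(x)+\xi\chi_s(x),$$
$$\chi_s(x)=y+\psi(y)\langle v(u),u-u_s\rangle.$$
Start at $u^0=(1,0)$, $y^0=0$. Property (i) holds for small $\kappa$, and (ii) follows from Lemma 2.1(i). Until Lemma 5.4, constants may depend on $p$, $\delta$ and the schedule, but not on $\kappa$, which is taken sufficiently small.

Let $\omega^{-1}$ be the mean of the initialization samples, and put $\omega^t=(1-\beta_t)\omega^{t-1}+\beta_t\xi^t$. Thus $|\omega^t|\le\kappa$. For $m\in\{1,2\}$ and fixed $c\ge0$,
$$\sum_{j\le t}\pi_{j,t}^m\beta_j^{1+c}\asymp\beta_t^c.\tag{5.1}$$
Indeed, the terms with $j\le t/2$ are exponentially small in $t^{1-a}$, and the remaining sum is bounded above and below by geometric sums. In particular, $\omega^t$ is a weighted sum of independent signs with variance of order $\kappa^2\beta_t$.

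Write $g^t=(U^t,Y^t)$ and define
$$z^t=\phi'(y^t)+\omega^t,\qquad\alpha_t=\kappa\beta_t^{9/20},\qquad\rho_t=\kappa^{3/2}\beta_t^{3/4}.$$
Note that $\alpha_t^2\le\rho_t\le\alpha_t$. By Hoeffding's inequality and a union bound, there is a constant $A$ such that $|\omega^t|\le A\alpha_t$ for all $t$ with probability at least $1-\delta/3$.

In this section, $\tau$ denotes the first time at which $\|u^t\|\notin[1/2,2]$ or one of the following fails:
$$|\omega^t|\le A\alpha_t,\qquad|Y^t-z^t|\le\rho_t,\qquad\|U^t+\omega^tY^tv(u^t)\|\le\rho_t|Y^t|.\tag{5.2}$$

### 5.2. Estimates along the trajectory

**Lemma 5.1.** *For $t\le\tau$ we have $|\phi'(y^t)|\le C\alpha_t$ and $|y^t|\le2$. For $t<\tau$ we have $\|g^t\|\le C\alpha_t$ and $\|U^t\|\le C\alpha_t|Y^t|$. With probability at least $1-2\delta/3$, (5.2) holds for every finite $t\le\tau$.*

*Proof.* For $j<\tau$, the point $y^{j+1}$ differs from $y^j-\gamma_j\phi'(y^j)$ by at most $(A+1)\gamma_j\alpha_j$. The map $y\mapsto y-\gamma_j\phi'(y)$ is nondecreasing and does not increase $|y|$. Since $b+9a/20<1$, it follows that $|y^t|\le C(t+1)\gamma_t\alpha_t$ for $t\le\tau$.

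Fix $1\le t\le\tau$, and put $t'=\lfloor t/2\rfloor$ and $W=(A+1)\alpha_{t'}$. The half-line $\{\phi'\le2W\}$ is forward invariant during $[t',t]$. If $\phi'(y^t)>2W$, the iterates therefore lie outside it throughout this interval. Each step then decreases $y$ by at least $\frac12\gamma_t\phi'(y^t)$, so
$$\tfrac t4\gamma_t\phi'(y^t)\le y^{t'}\le Ct\gamma_t\alpha_t.$$
By symmetry, $|\phi'(y^t)|\le C\alpha_t$. This gives $|y^t|\le2$ for small $\kappa$. The bounds on $g^t$ and $U^t$ follow from (5.2).

Decompose the estimator error as
$$e_s^t=\big(\hat e_s^t,\ \omega^t\partial_y\chi_s(x^t)+\tilde e_s^t\big).$$
Both $\hat e_s^0$ and $\tilde e_s^0$ vanish, and (4.2) gives
$$\hat e_s^{t+1}=(1-\beta_{t+1})\hat e_s^t+\xi^{t+1}\big(\nabla_u\chi_s(x^{t+1})-(1-\beta_{t+1})\nabla_u\chi_s(x^t)\big),$$
$$\tilde e_s^{t+1}=(1-\beta_{t+1})\Big[\tilde e_s^t+(\xi^{t+1}-\omega^t)\big(\partial_y\chi_s(x^{t+1})-\partial_y\chi_s(x^t)\big)\Big].$$
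For $t<\tau$, the coefficient of $\xi^{t+1}$ in the first recursion is bounded by $C(\beta_t+\gamma_t\alpha_t)\le C\beta_t^{19/20}$. For $|y|\le2$, the derivative $\partial_y\chi_s=1+\langle v(u),u-u_s\rangle$ depends only on $u$. Its increment is therefore at most $C\gamma_t\alpha_t^2\le C\kappa^2\beta_t^{7/5}$.

Unroll both recursions and insert the predictable indicators $\mathbf 1\{j<\tau\}$. By (5.1), the squared increment bounds of the two martingale parts sum to at most $C\kappa^2\beta_t^{9/10}$ and $C\kappa^6\beta_t^{9/5}$. The terms containing $\omega^j$ contribute at most $C\kappa^3\beta_t^{17/20}$. Azuma's inequality and a union bound show that, with probability at least $1-\delta/3$,
$$\|\hat e^t\|\le C\kappa\beta_t^{2/5},\qquad\|\tilde e^t\|\le C\kappa^3\beta_t^{17/20}\qquad\text{for all }t\le\tau.\tag{5.3}$$

Assume (5.3) and $|\omega^t|\le A\alpha_t$, with $t\le\tau$, and omit the time index. We have $\|u\|\le3$ and $g_s=(u-u_s,0)+\mathcal O(\kappa)$. For small $\kappa$, the minimum-norm point of the affine hull of the $g_s$ thus has positive barycentric coordinates $\lambda_s$. It is therefore $g$, and $g\perp g_s-g_r$ for all $r,s$. This reads
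$$\langle u_r-u_s,\ U+\omega Yv(u)\rangle=-\langle\hat e_s-\hat e_r,U\rangle-(\tilde e_s-\tilde e_r)Y.$$
The edges span $\mathbb R^2$ and $\|\hat e\|$ is small, so
$$\|U+\omega Yv(u)\|\le C(\|\hat e\||\omega|+\|\tilde e\|)|Y|\le C\kappa^2\beta_t^{17/20}|Y|.$$
Since $|Y|\le C\kappa$, this also gives $\|U\|\le C\alpha_t$. Averaging the last coordinates of the $g_s$, we obtain
$$Y-z=\omega\Big\langle v(u),\ U-\sum_s\lambda_s\hat e_s\Big\rangle+\sum_s\lambda_s\tilde e_s=\mathcal O(\kappa^2\beta_t^{17/20}).$$
For small $\kappa$, these bounds imply (5.2). ∎

For an interval $I$ of rounds, put $D(I)=\sum_{t\in I}\gamma_t(Y^t)^2$. The next lemma shows that the errors in (5.2) are small compared with $D$.

**Lemma 5.2.** *With probability at least $1-\delta/3$, every finite interval $I\subseteq[0,\tau)$ satisfies*
$$\kappa^2\sum_I\gamma_t\beta_t^{3/2}\le C(D(I)+\kappa^2),\qquad\sum_I\gamma_t\rho_t|Y^t|\le C\sqrt\kappa\,(D(I)+\kappa^2).\tag{5.4}$$

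*Proof.* For $t<\tau$, write $z^{t+1}=z^t+\Delta_t+\beta_{t+1}\xi^{t+1}$, where $\Delta_t$ is $\mathcal F_t$-measurable and $|\Delta_t|\le\gamma_t|Y^t|+A\beta_t\alpha_t$. Squaring gives
$$\kappa^2\beta_{t+1}^2\le(z^{t+1})^2-(z^t)^2+2|z^t\Delta_t|+m_t,$$
where $m_t=-2\beta_{t+1}\xi^{t+1}(z^t+\Delta_t)\mathbf 1\{t<\tau\}$. Moreover,
$$2|z^t\Delta_t|\le\beta_t^{1/2}(z^t)^2+\beta_t^{-1/2}\Delta_t^2\le C\beta_t^{1/2}(Y^t)^2+C\kappa^2\beta_t^2(\kappa+\beta_t^{2/5}).$$
For small $\kappa$, the last term is at most $\frac12\kappa^2\beta_{t+1}^2$, except in a bounded number of rounds.

Multiply by the nonincreasing weights $\mu_t=\gamma_t\beta_t^{-1/2}$ and sum over $I$. Since $|z^t|\le C\kappa$, Abel summation gives
$$\tfrac12\kappa^2\sum_I\mu_t\beta_{t+1}^2\le C\kappa^2+CD(I)+\sum_I\mu_tm_t.\tag{5.5}$$

We use the following consequence of Hoeffding's lemma and Ville's inequality. If martingale differences are bounded by constants $c_t$, the probability that their partial sums ever exceed $A'+\frac\theta2\sum c_t^2$ is at most $e^{-\theta A'}$.

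For $t\ge j$, the differences $\mu_tm_t/\kappa^2$ have bounds satisfying $c_t^2\le C\beta_j^{9/10}\mu_t\beta_{t+1}^2$. Take $\theta$ to be a small multiple of $\beta_j^{-9/10}$, and sum over the starting time $j$. For a large constant $A'$, with probability at least $1-\delta/3$,
$$\sum_I\mu_tm_t\le A'\kappa^2+\tfrac14\kappa^2\sum_I\mu_t\beta_{t+1}^2\qquad\text{for all }I.$$
With (5.5), this proves the first inequality. The second follows from $2\rho_t|Y^t|\le\sqrt\kappa\,((Y^t)^2+\kappa^2\beta_t^{3/2})$. ∎

### 5.3. Perpetual rotation

Let $\Omega$ be the intersection of the events in Lemmas 5.1 and 5.2, so that $\mathbb P(\Omega)\ge1-\delta$. We follow the argument of $u^t$ continuously along the polygonal path.

**Lemma 5.3.** *On $\Omega$ we have $\tau=\infty$ and $\arg u^T\ge\frac14D([0,T))-C\kappa$ for all $T$.*

*Proof.* For $t<\tau$, convexity and $1$-smoothness of $\phi$, together with (5.2), give
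$$\gamma_t\omega^tY^t=\vartheta_t+\phi(y^{t+1})-\phi(y^t)+\mathcal O(\gamma_t\rho_t|Y^t|),\tag{5.6}$$
where $\frac12\gamma_t(Y^t)^2\le\vartheta_t\le\gamma_t(Y^t)^2$. Also,
$$u^{t+1}-u^t=\gamma_t\omega^tY^tv(u^t)+\mathcal O(\gamma_t\rho_t|Y^t|).$$

Let $\Theta(u)$ be $\|u\|$ or $\arg u$, and put $\Theta_v=\langle\nabla\Theta,v\rangle$. The Taylor remainder of $\Theta$ in one step is $\mathcal O(\kappa^2\gamma_t(Y^t)^2)$. Since $0\le\phi(y^t)\le C\alpha_t$, summation by parts gives
$$\Big|\sum_I\Theta_v(u^t)\big(\phi(y^{t+1})-\phi(y^t)\big)\Big|\le C\kappa+C\sum_I\gamma_t\alpha_t^2|Y^t|.$$
Using (5.4), we conclude that, for $I=[j,T)\subseteq[0,\tau)$,
$$\Theta(u^T)-\Theta(u^j)=\sum_I\Theta_v(u^t)\vartheta_t+\mathcal O\big(\sqrt\kappa\,D(I)+\kappa\big).\tag{5.7}$$

For $\Theta=\|u\|$ we have $\Theta_v=\|u\|(1-\|u\|^2)$. This is at most $-1$ when $\|u\|\in[3/2,2]$, and at least $1/4$ when $\|u\|\in[1/2,3/4]$. Each step has length $\mathcal O(\kappa^2)$. For small $\kappa$, (5.7) therefore rules out an outward crossing of the first band and an inward crossing of the second. With Lemma 5.1, this gives $\tau=\infty$.

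For $\Theta=\arg u$ we have $\Theta_v=1$, and (5.7) gives the remaining claim. ∎

From now on $\kappa$ is fixed, and constants may depend on it.

**Lemma 5.4.** *Almost surely on $\Omega$, we have $D([0,\infty))=\infty$.*

*Proof.* Define
$$H_T=\sum_{t<T}\beta_t^{1+q/2},\qquad X_T=\sum_{t<T}\beta_{t+1}|\omega^t|^q,\qquad\mathcal M_T=\sum_{t<T}\beta_{t+1}\xi^{t+1}y^{t+1}\mathbf 1\{t<\tau\}.$$
Since $a\le a_p$, we have $H_T\to\infty$. Since $q\le2$, we have $\mathbb E[\mathcal M_T^2]\le CH_T$. Khintchine's inequality and (5.1) give $\mathbb E[X_T]\ge cH_T$ for some $c>0$.

Changing the sign of $\xi^j$ changes $X_T$ by at most $C\beta_j$, because $\sum_{t\ge j}\beta_{t+1}\pi_{j,t}\le1$. Each initialization sample has bounded influence. The Efron–Stein inequality thus gives $\operatorname{Var}(X_T)\le CH_T$. By Chebyshev's inequality, for every constant $C'$,
$$\mathbb P\big(X_T-C'|\mathcal M_T|\ge cH_T/2\big)\to1.\tag{5.8}$$

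Now consider an outcome in $\Omega$ with $D([0,\infty))<\infty$. By (5.2) and (5.4), the series $\sum\gamma_t(z^t)^2$ and $\sum\gamma_t\rho_t|Y^t|$ converge. By (5.6), the partial sums of $\gamma_t\omega^tY^t$ are bounded. Summation by parts gives
$$\sum_{t<T}\gamma_t\omega^tY^t=-\omega^Ty^T-\sum_{t<T}\beta_{t+1}\omega^ty^{t+1}+\mathcal M_T.$$
Replacing $y^{t+1}$ by $y^t$ in the middle term costs at most $C\sum\gamma_t\rho_t|Y^t|$. Hence
$$\sum_{t<T}\beta_{t+1}(-\omega^ty^t)\le|\mathcal M_T|+\mathcal O(1).\tag{5.9}$$

For $|y|\le2$ we have $y\phi'(y)\ge c_1|\phi'(y)|^q$ and $|y|\le C|\phi'(y)|^{q-1}$, with the convention $0^0=1$. Young's inequality gives
$$-\omega^ty^t=y^t\phi'(y^t)-y^tz^t\ge c_2|\omega^t|^q-C|z^t|^q\tag{5.10}$$
with $c_2>0$. For every $\theta>0$,
$$\beta_t|z^t|^q\le\theta\beta_t^{1+q/2}+C_\theta\beta_t^{q/2}(z^t)^2.$$
Since $a+b\le1$ and $H_{t+1}\ge(t+1)\beta_t^{1+q/2}$, we have $\beta_t^{q/2}\le C\gamma_tH_{t+1}$. Kronecker's lemma, applied to $\sum\gamma_t(z^t)^2<\infty$, now shows that $\sum_{t<T}\beta_t|z^t|^q=o(H_T)$.

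Thus (5.9) and (5.10) give $X_T\le C'|\mathcal M_T|+o(H_T)$ with a deterministic $C'$. By (5.8) and Fatou's lemma, such outcomes have probability zero. ∎

*Proof of Theorem 5.1.* Only (iii) remains. On $\Omega$ we have $1/2\le\|u^t\|\le2$ and $|y^t|\le2$ for all $t$. Since $u^t$ lies in the triangle, $\mathcal G(x^t)=\phi'(y^t)^2\to0$. Also $\phi(y^t)\to0$.

By Lemmas 5.3 and 5.4, $\arg u^t\to\infty$ almost surely on $\Omega$, with increments tending to zero. The direction of $u^t$ therefore approaches that of $u_s$ along one subsequence and that of $-u_s$ along another. Consequently,
$$\liminf_tf_s(x^t)\le\tfrac12\big(\|u_s\|-\tfrac12\big)^2<\tfrac12\big(\|u_s\|+\tfrac12\big)^2\le\limsup_tf_s(x^t)$$
for $s=1,2,3$. ∎

**Remark 5.1.** The case $p=\infty$ includes $(a,b)=(2/3,1/3)$. With a single convex objective, bounded iterates and vanishing gradients force the loss to converge. The failure in Theorem 5.1 therefore has no convex single-objective counterpart.

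## 6. Conclusion

We determined exactly which schedules of the form (3.1) make the losses of bounded FSMGDA-M-VR runs converge on all problems of a given growth order. The tuning that yields the $T^{-2/3}$ rate gives convergence of the iterates on every problem of finite order, including nonconvex ones. A single flat direction can make all the losses oscillate forever under the same tuning.

Theorem 4.1 concerns bounded runs and does not establish boundedness. The counterexamples use three objectives, and the exact threshold for two objectives remains open.
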